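\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,tabularx}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cD}{\mathcal{D}}
\begin{document}
\title{Beam Overlap in UAV-Enhanced Federated Learning: The Optimal Coverage--Delay Front and a Sharp Straggler Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In synchronous federated learning (FL) over unmanned aerial vehicles (UAVs), every round waits for the UAV with the most data. Overlap between coverage disks is usually counted as waste, although a sensor lying in two disks can report to the less busy UAV. We ask how much delay a given amount of overlap can remove when placement, beamwidths, and association are all optimized. Consider $U$ UAVs over a Poisson sensor field, with $\mu$ covered sensors and $\nu$ repeated coverings per UAV on average. For $\mu\gg\ln U$, we find a sharp threshold at $\nu=\sqrt{2\mu\ln U}$. Below it, the least possible excess load of the straggler is asymptotically $\sqrt{2\mu\ln U}-\nu$. At the threshold, the excess collapses to $\sqrt{\mu}\exp(-\Theta((\ln U)^{2/3}))$. A hexagonal layout with equal beams attains both values. For $\sqrt\mu\ll\nu\ll\mu$, it also attains the optimal coverage loss under a load cap near $\mu$, with vanishing relative error, outside a very narrow window around the knee of the Pareto front. At the knee, the optimal loss per UAV is $\sqrt\mu\exp(-\Theta(x^{4/3}))$ for large $x=\nu/\sqrt{\mu+\nu}$. All converse bounds hold for arbitrary positions and unequal beamwidths.
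\end{abstract}

\begin{IEEEkeywords}
Federated learning, unmanned aerial vehicles, coverage, stragglers, load balancing, lattice animals.
\end{IEEEkeywords}

\section{Introduction}
Yahya, Maghsudi, and Stanczak \cite{yahya} study a network in which UAVs gather data from energy-harvesting sensors and act as FL clients. The UAVs sit at the centers of a circle packing, and the server tunes their beamwidths. One objective is the coverage $\sum_iN_i-N_{\mathrm{OL}}$, where $N_i$ counts the active sensors under UAV $i$ and $N_{\mathrm{OL}}$ counts repeated coverings. The other is the delay of the slowest UAV, whose computation time is proportional to its load. They use multi-objective bandits to learn the Pareto-optimal members of a finite list of configurations.

Overlap enters that formulation only as a penalty. Elsewhere, it has long been used to share load, for example through directed retry in cellular systems \cite{eklundh} and through limited process flexibility \cite{jordan}. Hajek \cite{hajek} develops the theory of balanced loads on a given network, including lattices. Bordenave and Torrisi \cite{bordenave} prove limit theorems for the optimal load of three planar base stations. Panigrahy \emph{et al.} \cite{panigrahy} analyze online choices between nearby servers. Edelsbrunner \emph{et al.} \cite{edelsbrunner} show that the hexagonal lattice maximizes the singly covered area among lattice arrangements of equal disks, without reference to loads.

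Two lines of work are closest to ours. The first is minimax grid matching. Leighton and Shor \cite{leighton} prove that matching $U$ random points to $U$ grid points requires a range of order $(\ln U)^{3/4}$ grid spacings, and \cite{cheng1,cheng2} refine these asymptotics. These works fix the geometry and use one common range. The second line allocates ranges under a budget. For randomly located unit-capacity servers, Ameen, Sentenac, and Yu \cite{ameen1} show that evening out bounded service areas increases the expected matching size, and they compute this size in dimension one. Ameen and Yu \cite{ameen2} consider a budget on the sum of the radii. To our knowledge, the best performance over all placements and radii has not been determined for a given overlap. \textbf{Table~\ref{tab:soa}} gives a comparison.

\begin{table}[t]
\centering
\caption{Results on sharing random demand among overlapping service regions.}
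\label{tab:soa}
\begin{tabularx}{\textwidth}{l|l|l|X}\hline
Paper & Positions & Ranges & Highlights\\ \hline
\cite{yahya} & Circle packing & Finite list & Learns the front; overlap is a penalty.\\ \hline
\cite{hajek} & Given network & Given & Uniqueness and structure of balanced loads.\\ \hline
\cite{leighton,cheng1,cheng2} & Given & Equal & Range required for exact balance.\\ \hline
\cite{ameen1,ameen2} & Random & Optimized & Compares range allocations for unit capacities.\\ \hline
Ours & Optimized & Optimized & Asymptotically exact front, sharp straggler threshold, and optimal exponent at the knee.\\ \hline
\end{tabularx}
\end{table}

\subsection{Motivation}
Equalizing the mean loads does not remove stragglers. If $U$ disjoint disks each contain $\mu\gg\ln U$ active sensors on average, the fullest one contains about $\mu+\sqrt{2\mu\ln U}$. Random energy harvesting moves this excess to a different UAV in every round, so it cannot be learned away. A sensor covered twice, however, can be directed to either UAV. This suggests treating the penalty $N_{\mathrm{OL}}$ of \cite{yahya} as a resource. \emph{How much delay does one unit of overlap remove, and which arrangement of disks uses it best?}

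\subsection{Lattice Animals as a Solution Framework}
A load cap is infeasible exactly when some group of UAVs has too many sensors that no outside UAV covers. A compact group of $k$ UAVs sees fluctuations of order $\sqrt{k\mu}$, and it can hand over a load of order $\sqrt{k}\,\nu$ across its border. Both grow like $\sqrt k$, so groups of every size compete. The same competition governs the planar random field Ising model. Ding and Wirth \cite{ding} quantify it through the largest weight-to-perimeter ratio of a lattice animal, and they explain its relation to \cite{leighton,talagrand}. We use their estimate as a tool, and the exponent $4/3$ is inherited from these works.

\subsection{Our Contributions}
\begin{itemize}
\item We prove converse bounds for every arrangement of disks. The main one uses a single translation-invariant dual certificate, whose cost depends on the arrangement only through its total overlap.
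\item We show that the hexagonal design meets a one-UAV bound up to a factor $1+o(1)$. Thus, the combined effect of all larger groups is negligible until the cap is extremely close to the mean load.
\item We determine the optimal loss at the knee of the front, up to the constants in the exponent, for all $\mu\ge1$ and $\nu\ge0$.
\item We establish the straggler threshold $\sqrt{2\mu\ln U}$ with its exact constant. Below it, the hexagonal design is asymptotically optimal in distribution.
\end{itemize}

\subsection{Paper Organization}
\textbf{Section~\ref{sec:model}} defines the model, and \textbf{Section~\ref{sec:problem}} states the design problem. \textbf{Section~\ref{sec:converse}} gives the converse bounds. \textbf{Section~\ref{sec:hex}} analyzes the hexagonal design and derives the front and the threshold. \textbf{Section~\ref{sec:conclusion}} lists what remains open. All proofs are in the Appendix.

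\section{System Model}\label{sec:model}
We write $|\cdot|$ for area or cardinality, $\Poi(\lambda)$ for a Poisson variable of mean $\lambda$, and $u_+=\max\{u,0\}$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

\subsection{Sensors and Coverage}
The active sensors form a homogeneous Poisson process $\Pi$, as they do when Poisson-distributed sensors harvest energy independently and identically. We choose the unit of area so that $\Pi$ has intensity one. The region is a $60^\circ$ rhombus of edge length $E$ with opposite sides identified.

A \emph{design} consists of $E$ and of $U$ disks $\cD_1,\dots,\cD_U$, with arbitrary centers and arbitrary radii below $E/2$. It is fixed before $\Pi$ is observed. Every finite arrangement of disks in the plane is a design, since $E$ may be large. We speak of a \emph{$(\mu,\nu)$-design} if
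\begin{equation}
\Big|\bigcup_i\cD_i\Big|=U\mu,\qquad \sum_i|\cD_i|-\Big|\bigcup_i\cD_i\Big|\le U\nu .
\end{equation}
Let $N$ be the number of covered sensors, and let a sensor in $j\ge1$ disks contribute $j-1$ to $N_{\mathrm{OL}}$. The two conditions then read $\Ex N=U\mu$ and $\Ex N_{\mathrm{OL}}\le U\nu$.

\subsection{Association and Computation Time}
Here we depart from \cite{yahya}. Once the active sensors are known, the data of each one is divided among the UAVs that cover it and is processed only once. The global FL loss is an average over samples, so it does not depend on this division. The UAVs have equal speeds, and we measure computation time in sensors. Communication delays are not modeled.

Let $S(L)$ be the largest amount of data that can be served when each UAV has a load cap $L\ge0$. For a set $J$ of UAVs, let $N^+(J)$ count the sensors covered by some UAV in $J$. Let $N^-(J)$ count those among them that no UAV outside $J$ covers. The max-flow min-cut theorem gives
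\begin{equation}\label{eq:cut}
N-S(L)=\max_J\{N^-(J)-L|J|\},\qquad UL-S(L)=\max_J\{L|J|-N^+(J)\}.
\end{equation}
For integer $L$, there is an integral maximum flow, so no sensor needs to split its data.

\subsection{The Hexagonal Design}
Place $U=m^2$ UAVs, $m\ge4$, on the triangular lattice of spacing $d=E/m$. Give each disk the radius $d/(2\cos\varphi)$, where $0\le\varphi<\pi/6$. The case $\varphi=0$ is the densest circle packing. Only nearest neighbors overlap, no point is covered three times, and
\begin{equation}\label{eq:phi}
\frac{\nu}{\mu}=\frac{3(2\varphi-\sin2\varphi)}{\pi-3(2\varphi-\sin2\varphi)} .
\end{equation}
Suitable $d$ and $\varphi$ therefore realize every pair with $0\le\nu\le\mu/5$.

We index the UAVs by $(\mathbb Z/m\mathbb Z)^2$, with edges in the directions $(1,0)$, $(0,1)$, and $(1,-1)$. Let $P_v$ count the sensors covered only by UAV $v$, and let $P_e$ count those in the lens shared by the two ends of edge $e$. These counts are independent, with $P_v\sim\Poi(\mu-\nu)$ and $P_e\sim\Poi(\nu/3)$.

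\section{Problem Formulation}\label{sec:problem}
\subsection{Objective 1: Maximizing Coverage under a Deadline}
On average, a UAV serves at most $\min\{\mu,L\}$ sensors. The \emph{coverage loss} of a design is
\begin{equation}
\Lambda(L)=\min\{\mu,L\}-\Ex S(L)/U .
\end{equation}
By \eqref{eq:cut}, $\Ex S(L)/U$ is nondecreasing and $1$-Lipschitz. Hence $\Lambda$ is $1$-Lipschitz and is largest at the \emph{knee} $L=\mu$. Let $\Lambda^*(L)$ be the infimum of $\Lambda(L)$ over all $(\mu,\nu)$-designs of all sizes. The optimal coverage--delay front is $L\mapsto\min\{\mu,L\}-\Lambda^*(L)$.

\subsection{Objective 2: Minimizing the Straggler's Load}
If all covered sensors must be served, a round takes
\begin{equation}
T=\min\{L:S(L)=N\},
\end{equation}
or $\lceil T\rceil$ if splitting is forbidden. Given $U$, $\mu$, and $\nu$, we seek the design with the smallest $T$.

The results for both objectives involve the normalized quantities
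\begin{equation}
x=\frac{\nu}{\sqrt{\mu+\nu}},\qquad y=\frac{\nu+|L-\mu|}{\sqrt\mu}\ \ge x .
\end{equation}

\section{Limits That Hold for Every Design}\label{sec:converse}
The first bound looks at one UAV at a time. For $\nu\le\mu$, define
\begin{equation}
\Psi(L)=\begin{cases}\Ex\big(\Poi(\mu-\nu)-L\big)_+, & L\ge\mu,\\ \Ex\big(L-\Poi(\mu+\nu)\big)_+, & L<\mu.\end{cases}
\end{equation}

\begin{proposition}\label{prop:single}
Every $(\mu,\nu)$-design with $\nu\le\mu$ satisfies, for all $L\ge0$,
\begin{equation}
\Lambda(L)\ge\Psi(L),\qquad \Pb[T\le L]\le\Pb[\Poi(\mu-\nu)\le L]^U .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

This bound would allow the loss at the knee to have a Gaussian decay in $x$. One might hope to achieve that with a hierarchy in which a few wide beams relieve many narrow ones. The next theorem rules this out.

\begin{theorem}\label{thm:converse}
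There is an absolute constant $C_0$ with the following property. Let $\mu\ge1$, $\nu\ge0$, and $\beta=\sqrt\mu\,e^{-C_0(1+x^{4/3})}$. Every $(\mu,\nu)$-design satisfies $\Lambda(L)\ge\beta$ whenever $|L-\mu|\le\beta$. Moreover,
\begin{equation}\label{eq:Tlow}
\Pb[T\le\mu+\beta]\le U^{-1}e^{2C_0(1+x^{4/3})}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{Optimality of the Hexagonal Design}\label{sec:hex}
In the triangular lattice, a single vertex has a strictly smaller ratio of squared perimeter to size than any larger set. The square lattice lacks this property, because all its square blocks tie. The strict gap makes the one-UAV bound tight.

\begin{theorem}\label{thm:hex}
There are absolute constants $c_0>0$ and $x_0\ge1$ with the following property. Let $x\ge x_0$, $U=m^2\ge e^{x^{4/3}}$, and $\delta=\sqrt\mu\,e^{-c_0x^{4/3}}$. Suppose that
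\begin{equation}\label{eq:range}
\delta\le|L-\mu|\le\mu/100-\nu .
\end{equation}
Then the hexagonal design satisfies $\Lambda(L)\le(1+e^{-y^2/50})\Psi(L)$. If $L>\mu$, it also satisfies
\begin{equation}\label{eq:Tup}
\Pb\Big[T>\max\big\{L,\max_vP_v\big\}\Big]\le Ue^{-0.54y^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hex}.
\end{proof}

\subsection{The Optimal Front}
\begin{theorem}\label{thm:front}
Let $\mu\ge1$ and $\nu\ge0$.
\begin{enumerate}
\item[(a)] If $x\ge x_0$ and \eqref{eq:range} holds, then $\Psi(L)\le\Lambda^*(L)\le(1+e^{-y^2/50})\Psi(L)$.
\item[(b)] If $|L-\mu|\le\beta$, then $\sqrt\mu\,e^{-C_0(1+x^{4/3})}\le\Lambda^*(L)\le C\sqrt\mu\,e^{-cx^{4/3}}$.
\end{enumerate}
Both statements remain true if the infimum is restricted to planar designs, without wrap-around.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:front}.
\end{proof}

In the range of part (a), the best network performs as if all shared sensors vanished when capacity is ample, and as if they were duplicated when capacity is scarce. Part (b) shows that this description fails at the knee, where the loss is far larger than $\Psi$.

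\subsection{The Straggler Threshold}
\begin{theorem}\label{thm:threshold}
Fix $\alpha>0$. Let $U=m^2\to\infty$, $\mu/\ln U\to\infty$, and $\nu=\alpha\sqrt{2\mu\ln U}$. Let $T_{\mathrm{hex}}$ refer to the hexagonal design and $T$ to any sequence of $(\mu,\nu)$-designs with $U$ UAVs.
\begin{enumerate}
\item[(a)] If $\alpha<1$, then $(T_{\mathrm{hex}}-\mu)/\sqrt{2\mu\ln U}\to1-\alpha$ in probability. Moreover,
\begin{equation}
\Pb[T\le L]\le\Pb[T_{\mathrm{hex}}\le L]+o(1)\quad\text{uniformly in }L .
\end{equation}
\item[(b)] If $\alpha\ge1$, then, with probability tending to one,
\begin{equation}
T_{\mathrm{hex}}-\mu\le\sqrt\mu\,e^{-c(\alpha^2\ln U)^{2/3}}\quad\text{and}\quad T-\mu\ge\sqrt\mu\,e^{-C(\alpha^2\ln U)^{2/3}} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\begin{remark}
To leading order, each repeated covering per UAV removes one sensor from the straggler's load, until the excess is gone. No design achieves a better rate. By \eqref{eq:phi}, the threshold is reached when the radius exceeds half the UAV spacing by the fraction $(\frac14+o(1))(\pi^2\ln U/\mu)^{1/3}$, which tends to zero.
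\end{remark}

\section{Conclusion}\label{sec:conclusion}
We treated the overlap term in the coverage objective as a budget and optimized over all arrangements of disks. A slightly inflated hexagonal packing is asymptotically optimal in the range \eqref{eq:range} and below the straggler threshold. At the knee and above the threshold, it attains the optimal exponent $4/3$.

The absolute constants were not optimized. We have not determined the constant in front of $x^{4/3}$, or the front in the narrow window $\beta<|L-\mu|<\delta$. Inhomogeneous sensor densities, fading delays, and online association also remain open.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}
The proof is a standard convexity argument. Let $a_i$ be the area covered only by UAV $i$, and let $X_i\sim\Poi(a_i)$ be the number of sensors there. The $X_i$ are independent. The multiply covered area is at most $U\nu$, so $\sum_ia_i\ge U(\mu-\nu)$. Also, $\sum_i|\cD_i|\le U(\mu+\nu)$. Any association obeys
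\begin{equation}
N-S(L)\ge\sum_i(X_i-L)_+,\qquad UL-S(L)\ge\sum_i\big(L-\Pi(\cD_i)\big)_+ .
\end{equation}
The first two derivatives of $\lambda\mapsto\Ex h(\Poi(\lambda))$ are the expected first and second forward differences of $h$. This map therefore inherits convexity and monotonicity from $h$. Jensen's inequality, applied to the first bound for $L\ge\mu$ and to the second for $L<\mu$, gives $\Lambda(L)\ge\Psi(L)$.

Next, $T\ge\max_iX_i$, so $\Pb[T\le L]\le\prod_iF(a_i)$, where $F(\lambda)=\Pb[\Poi(\lambda)\le L]$. The function $F$ is the survival function of a Gamma law of shape $\lfloor L\rfloor+1$, so it is decreasing and log-concave. Hence $\prod_iF(a_i)\le F(\mu-\nu)^U$.

\subsection{Auxiliary Estimates}\label{app:aux}
Stirling's formula and a second-order expansion of $k\ln(k/\lambda)-k+\lambda$ give, for integers $k\ge1$,
\begin{equation}\label{eq:stirling}
\frac{1}{e\sqrt k}\exp\Big(-\frac{(k-\lambda)^2}{2\min\{k,\lambda\}}\Big)\le\Pb[\Poi(\lambda)=k]\le\frac1{\sqrt k}\exp\Big(-\frac{(k-\lambda)^2}{2\max\{k,\lambda\}}\Big).
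\end{equation}

Let $B_\ell=\{1,\dots,\ell\}^2$. For $K\subset\mathbb Z^2$, let $\partial K$ be its edge boundary in the square lattice. For a field $h$ on $B_\ell$, put $h(K)=\sum_{v\in K}h_v$ and
\begin{equation}
\Gamma_\ell(h)=\max_{\emptyset\ne K\subseteq B_\ell}\frac{h(K)}{|\partial K|},\qquad \|h\|_\ell=\max\{\Gamma_\ell(h),\Gamma_\ell(-h)\}.
\end{equation}
The latter is a norm, and $\|h\|_\ell\le\sum_v|h_v|$. For a field $g$ of i.i.d.\ standard Gaussians and $\ell\ge7$,
\begin{equation}\label{eq:DW}
c(\ln\ell)^{3/4}\le\Ex\Gamma_\ell(g)\le\Ex\|g\|_\ell\le C(\ln\ell)^{3/4}.
\end{equation}
This is \cite[Theorem 1.6, Proposition 2.2, and Eq.~(11)]{ding}. It is stated there for connected sets, which suffices because $h(K)$ and $|\partial K|$ both add over components. We transfer it to Poisson fields.

\begin{lemma}\label{lem:animal}
Let $\zeta$ be a field of i.i.d.\ $\Poi(\lambda)$ variables.
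\begin{enumerate}
\item[(a)] If $\lambda\le\mu$ and $7\le\ell\le e^{\mu/12}$, then $\Ex\|\zeta-\lambda\|_\ell\le C\sqrt\mu(\ln\ell)^{3/4}$.
\item[(b)] There is an absolute constant $C_1$ such that, for every $a\ge0$, some integer $\ell$ with $7\le\ell\le e^{C_1(1+a)^{4/3}}$ satisfies $\Ex\Gamma_\ell\big((\zeta-\lambda)/\sqrt\lambda\big)\ge a+1$ for all $\lambda\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Adding an independent centered Poisson field cannot decrease the expected norm, so we may assume $\lambda=\mu$. Let $\xi=(\zeta-\mu)/\sqrt\mu$, and let $\varepsilon$ be a field of independent random signs. Symmetrization gives $\Ex\|\xi\|_\ell\le2\Ex\|\varepsilon|\xi|\|_\ell$.

Bernstein's inequality gives $\Pb[|\xi_v|>s]\le2e^{-s^2/3}$ for $s\le\sqrt\mu$. By the Cauchy--Schwarz inequality, the entries with $|\xi_v|>\sqrt\mu$ contribute at most $\sqrt2\,\ell^2e^{-\mu/6}\le\sqrt2$ to the expected norm. The truncated variables $|\xi_v|\mathbf 1\{|\xi_v|\le\sqrt\mu\}$ are stochastically dominated by $C(1+|g_v|)$.

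The map $h\mapsto\Ex_\varepsilon\|\varepsilon h\|_\ell$ is convex and even in each coordinate, so it is nondecreasing in each $|h_v|$. The truncated entries therefore contribute at most $C\Ex\|\varepsilon\|_\ell+C\Ex\|g\|_\ell$. Jensen's inequality gives $\Ex\|\varepsilon\|_\ell\le\sqrt{\pi/2}\,\Ex\|g\|_\ell$, and \eqref{eq:DW} completes the proof.

(b) Let $\xi=(\zeta-\lambda)/\sqrt\lambda$ and $\ell=k^3$ with $k\ge7$. Split $B_\ell$ into $k\times k$ blocks of side $k^2$. Let $\xi'_u$, $u\in B_k$, be the sum of $\xi$ over block $u$, divided by $k^2$. Restricting to unions of blocks gives $\Gamma_\ell(\xi)\ge\Gamma_k(\xi')$.

The Wasserstein-$1$ distance between a standardized sum of $n$ i.i.d.\ variables and the Gaussian law is at most their standardized third absolute moment divided by $\sqrt n$ \cite{goldstein}. Here $n=k^4$ and $\Ex|\xi_v|^3\le3$. Thus $\xi'$ can be coupled with $g$ so that $\Ex|\xi'_u-g_u|\le3/k^2$. Consequently, $\Ex\Gamma_\ell(\xi)\ge c(\ln k)^{3/4}-3$. Take the smallest $k\ge7$ for which this is at least $a+1$.
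\end{proof}

We also need the Poisson form of Bousquet's inequality.

\begin{lemma}\label{lem:conc}
Let $\mathcal H$ be a finite family of functions on the region, with $|h|\le1$ and $\int h^2\le\sigma^2$. Put $M=\max_{h\in\mathcal H}\big(\sum_{s\in\Pi}h(s)-\int h\big)$. Let $V\ge\sigma^2+2\Ex M$ and $\phi(r)=r^2/(2V+2r/3)$. For $r>0$,
\begin{equation}
\Pb[M>\Ex M+r]\le e^{-\phi(r)},\qquad \Ex(M-\Ex M-r)_+\le\frac{r}{\phi(r)}e^{-\phi(r)} .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality holds for a supremum of sums of i.i.d.\ centered terms that are at most one, when $\sigma^2$ bounds the variance of each sum \cite{bousquet}, \cite[Theorem 12.5]{blm}. Let $A$ be the area of the region. Consider $n$ independent trials, each of which produces a uniform point with probability $A/n$ and nothing otherwise. The centered terms are at most $1+A/n$, so the inequality applies after rescaling. As $n\to\infty$, the sums converge jointly in law to the Poisson sums, with bounded second moments. The inequality thus passes to the limit. The second claim follows by integration, since $\phi(r+s)\ge\phi(r)(1+s/r)$.
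\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Write $\Lambda=\Lambda(\mu)$, $b=\mu+\nu$, and $\eta=\min\{\mu,\nu\}$. Considering the cases $\nu\le\mu$ and $\nu>\mu$ shows that
\begin{equation}\label{eq:elem}
\eta\sqrt b/\mu\le2x,\qquad b/\mu\le2+2x^2 .
\end{equation}
For any weights $u_i\in[0,1]$, apply \eqref{eq:cut} to $J=\{i:u_i>r\}$ and integrate over $r\in[0,1]$. This gives
\begin{equation}\label{eq:dual}
N-S(\mu)\ge\sum_{s\in\Pi\text{ covered}}\ \min_{i:\,s\in\cD_i}u_i-\mu\sum_iu_i .
\end{equation}
We construct random weights for which the right side has a large mean.

\emph{Step 1: Wide disks.} Call a disk \emph{wide} if its area exceeds $2b$, and \emph{narrow} otherwise. Let $W$ be the sum of the areas of the wide disks. There are at most $W/(2\mu)$ wide disks. Since $j\le2(j-1)$ for $j\ge2$, their singly covered parts have total area at least $W-2U\nu$. Taking $J$ to be the set of wide disks in \eqref{eq:cut} gives $U\Lambda\ge W/2-2U\nu$. We also have $W\le Ub$. Using the first bound if $\nu\le\mu$ and the second otherwise, we get
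\begin{equation}\label{eq:wide}
\mu W/b\le U(2\Lambda+4\eta).
\end{equation}

\emph{Step 2: Cells and constants.} Let $n=\lfloor E/\sqrt b\rfloor$. If $n\ge3$, divide the region into $n\times n$ congruent rhombi, called cells, indexed by $(\mathbb Z/n\mathbb Z)^2$. Their side lies in $[\sqrt b,2\sqrt b]$. Let $q(i)$ be the cell containing the center of $\cD_i$.

A narrow disk has radius at most $\sqrt{2b/\pi}$, which is less than the height of a cell. It therefore lies in the $3\times3$ block around $q(i)$, and this block has area at most $32b$. A wide disk lies in a block around $q(i)$ with at most $C_2|\cD_i|/b$ pairs of adjacent cells, where $C_2$ is absolute.

Put $C_3=12+4C_2$. Choose an absolute constant $\kappa\ge32$ such that
\begin{equation}\label{eq:kappa}
24e^{-\lambda/3}\le\exp\big(-2C_1(1+C_3\sqrt\lambda)^{4/3}\big)\quad\text{for all }\lambda\ge\kappa .
\end{equation}
Set $\lambda=\kappa b$ and $a=C_3\eta\sqrt\lambda/\mu$, and take $\ell$ from Lemma~\ref{lem:animal}(b). Since $a\le C_3\sqrt\lambda$, \eqref{eq:kappa} gives $24e^{-\lambda/3}\le\ell^{-2}$. By \eqref{eq:elem}, $a\le Cx$, so $\ell\le e^{C(1+x^{4/3})}$. We claim that
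\begin{equation}\label{eq:claim}
\Lambda\ge c\,\mu\,b^{-1/2}\ell^{-2}.
\end{equation}
If $n\le\ell$, then $U\mu\le E^2\le4\ell^2b$. In that case, $\Lambda\ge\Ex(N-U\mu)_+/U\ge c\mu/\sqrt{U\mu}$ proves the claim. From now on, assume $n>\ell$.

\emph{Step 3: An i.i.d.\ field.} Assign each covered point to a cell as follows. A point that lies in exactly one disk $\cD_i$, with $\cD_i$ narrow, goes to $q(i)$. Every other covered point goes to the cell that contains it. Let $A_q$ be the set assigned to $q$, and let $A'_q\subseteq A_q$ be its multiply covered part. Then
\begin{equation}
|A_q|\le\lambda,\qquad \sum_q|A_q|=U\mu,\qquad \sum_q|A'_q|\le U\eta .
\end{equation}
Let $Z_q$ be $\Pi(A_q)$ plus an independent $\Poi(\lambda-|A_q|)$ variable. The $Z_q$ are i.i.d.\ $\Poi(\lambda)$, and
\begin{equation}\label{eq:cond}
\Ex[\Pi(A)\mid Z]=|A|Z_q/\lambda\quad\text{for every measurable }A\subseteq A_q .
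\end{equation}

\emph{Step 4: The certificate.} Put $\xi=(Z-\lambda)/\sqrt\lambda$. For each shift $z$, let $K_z$ maximize $\xi(K)-a|\partial K|$ over all $K\subseteq B_\ell+z$, including the empty set. Break ties by the same rule in every box. The maximum for $z=0$ is at least $(\Gamma_\ell(\xi)-a)_+$, so its mean is at least one. Define
\begin{equation}
f_q=\ell^{-2}\sum_z\mathbf 1\{q\in K_z\}\in[0,1].
\end{equation}
The law of $(f,Z)$ is translation invariant. Let $\gamma=\Ex[f_0\xi_0]$ and $\tau=\Ex|f_0-f_{(1,0)}|+\Ex|f_0-f_{(0,1)}|\le2$. Summing over all cells gives $\gamma=\ell^{-2}\Ex\xi(K_0)$. Summing over all adjacent pairs and using the triangle inequality gives $\tau\le\ell^{-2}\Ex|\partial K_0|$. Therefore,
\begin{equation}\label{eq:gain}
\gamma-a\tau\ge\ell^{-2}.
\end{equation}

\emph{Step 5: The weights.} For a narrow disk, set $u_i=f_{q(i)}$. For a wide disk, let $u_i$ be the largest value of $f$ on the cells that meet it. This exceeds $f_{q(i)}$ by at most the sum of $|f_q-f_{q'}|$ over the adjacent pairs of its block. With \eqref{eq:wide}, we obtain
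\begin{equation}\label{eq:cost}
\mu\sum_i\Ex u_i\le U\mu\,\Ex f_0+C_2\tau U(2\Lambda+4\eta).
\end{equation}

Let $o_q$ be the sum of $|f_{q'}-f_{q''}|$ over the twelve adjacent pairs in the $3\times3$ block around $q$. Then $o_q\le12$ and $\Ex o_q=6\tau$. For $s\in A_q\setminus A'_q$, the minimum in \eqref{eq:dual} is at least $f_q$. For $s\in A'_q$, it is at least $f_q-o_q$. Indeed, each narrow disk containing $s$ is centered in that block, and each wide one has weight at least $f_q$.

The variables $o_q$ and $Z_q$ are dependent, but $r_+\le2^r$ gives $\Ex(Z_q-2\lambda)_+\le(e/4)^\lambda\le e^{-\lambda/3}$. Hence $\Ex[Z_qo_q]\le12\lambda\tau+12e^{-\lambda/3}$. In addition, $\Ex[Z_qf_q]=\lambda\Ex f_0+\sqrt\lambda\gamma$. By \eqref{eq:cond}, the first sum in \eqref{eq:dual} has mean at least
\begin{equation}
U\mu\Big(\Ex f_0+\frac{\gamma}{\sqrt\lambda}\Big)-12U\eta\Big(\tau+\frac{e^{-\lambda/3}}{\lambda}\Big).
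\end{equation}
Subtract \eqref{eq:cost}. The terms containing $\Ex f_0$ cancel. Using $\tau\le2$, the definition of $a$, and \eqref{eq:gain}, we find
\begin{equation}
(1+4C_2)\Lambda\ge\frac{\mu}{\sqrt\lambda}\big(\gamma-a\tau-12e^{-\lambda/3}\big)\ge\frac{\mu}{2\ell^2\sqrt\lambda}.
\end{equation}
This proves \eqref{eq:claim}.

\emph{Step 6: Conclusion.} By \eqref{eq:elem} and \eqref{eq:claim}, $\Lambda(\mu)\ge2\beta$ for a large enough $C_0$. The Lipschitz property gives the first assertion. Now let $Q=N-S(\mu+\beta)$, so that $\Ex Q\ge U\beta$. Adding a covered sensor changes $Q$ by at most one, and adding an uncovered sensor does not change it. The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{last} thus gives $\mathrm{Var}\,Q\le U\mu$. By Chebyshev's inequality, $\Pb[T\le\mu+\beta]=\Pb[Q=0]\le\mu/(U\beta^2)$, which is \eqref{eq:Tlow}.

\subsection{Proof of Theorem~\ref{thm:hex}}\label{app:hex}
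Let $t=|L-\mu|$, so that $\nu+t=y\sqrt\mu\le\mu/100$. Both $y$ and $\mu$ are large when $x_0$ is large. Put $Y_v=P_v-L$ if $L>\mu$, and $Y_v=L-\Pi(\cD_v)$ if $L<\mu$. In both cases, $\Ex Y_v=-(\nu+t)$ and $\Ex(Y_v)_+=\Psi(L)$. Define
\begin{equation}
Q=\max_J\Big\{\sum_{v\in J}Y_v+\sum_{e\subseteq J}P_e\Big\}.
\end{equation}
By \eqref{eq:cut}, $Q$ equals $N-S(L)$ in the first case and $UL-S(L)$ in the second. Hence $\Ex Q=U\Lambda(L)$.

Let $\ell=\lceil e^{2c_0x^{4/3}}\rceil$, where $c_0\le1/8$ is fixed in Step 3. For $x_0$ large in terms of $c_0$,
\begin{equation}\label{eq:ell}
300\le\ell<m,\qquad \ell\le e^{\mu/12},\qquad 3\nu/\ell\le\delta\le t .
\end{equation}

\emph{Step 1: Reduction to boxes.} We average over shifted boxes, in the spirit of \cite{hochbaum}, and reweight the edges so that the averaging is exact. A vertex lies in $\ell^2$ of the $U$ boxes $B_\ell+z$. An edge lies in $n_e=\ell(\ell-1)$ or $n_e=(\ell-1)^2$ of them, according to its direction. Let $w_e=\ell^2/n_e$, so that $1\le w_e\le1+3/\ell\le1.01$. For a set $K$ inside a box, put
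\begin{equation}
G(K)=\sum_{v\in K}Y_v+\sum_{e\subseteq K}w_eP_e .
\end{equation}
Then, for every $J$,
\begin{equation}\label{eq:avg}
\sum_{v\in J}Y_v+\sum_{e\subseteq J}P_e=\ell^{-2}\sum_zG\big(J\cap(B_\ell+z)\big).
\end{equation}

\emph{Step 2: Drift and isoperimetry.} Since $\ell<m$, each box induces the same graph as in the planar triangular lattice. Let $6p(K)$ be the number of edges leaving $K$. Then $p(K)\le|K|$, and $K$ contains $3(|K|-p(K))$ edges. By \eqref{eq:ell},
\begin{equation}\label{eq:drift}
\Ex G(K)\le-\nu p(K)-(t-3\nu/\ell)|K|\le-0.99(\nu+t)\,p(K).
\end{equation}
Harborth's theorem \cite{harborth} states that the minimum distance among $k$ points in the plane occurs at most $3k-\sqrt{12k-3}$ times. Consequently,
\begin{equation}\label{eq:iso}
p(K)^2\ge\frac{4|K|-1}{3}\ge\frac76|K|\quad\text{if }|K|\ge2 .
\end{equation}
Define
\begin{equation}
M_z=\max_{K\subseteq B_\ell+z,\ |K|\ge2}\frac{G(K)-\Ex G(K)}{p(K)},\qquad R_z=\big(M_z-0.99(\nu+t)\big)_+ .
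\end{equation}
The function $G$ adds over connected components. A component $\{v\}$ contributes $Y_v$. By \eqref{eq:drift}, a larger component $K\subseteq B_\ell+z$ contributes at most $p(K)R_z\le|K|R_z$. Hence \eqref{eq:avg} gives
\begin{equation}\label{eq:key}
Q\le\sum_v(Y_v)_++\sum_zR_z .
\end{equation}

\emph{Step 3: The mean of $M_z$.} Consider the i.i.d.\ field $(P_v)_v$ and, for each of the three directions $u$, the i.i.d.\ field $(P_{\{v,v+u\}})_v$. Their means are at most $\mu$. The variable $G(K)-\Ex G(K)$ is a sum of at most ten terms. Each term is a coefficient of modulus at most $1.01$ times the sum of one centered field over a set $K'$, where $K'$ is $K$, $K-u$, or $K\cap(K-u)$.

For each term, $K'$ lies in a fixed translate of $B_\ell$, and $|\partial K'|\le2|\partial K|\le12p(K)$. Lemma~\ref{lem:animal}(a) yields
\begin{equation}
\Ex M_z\le C\sqrt\mu(\ln\ell)^{3/4}\le Cc_0^{3/4}\nu .
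\end{equation}
Fix $c_0$ so small that $\Ex M_z\le\nu/100$.

\emph{Step 4: The tail of $M_z$.} We can write $G(K)-\Ex G(K)=\sum_{s\in\Pi}h_K(s)-\int h_K$. If $L>\mu$, then $h_K$ equals $1$ on the singly covered parts of the disks of $K$ and $w_e$ on the internal lenses. If $L<\mu$, it equals $w_e-2$ on the internal lenses and $-1$ on the rest of these disks. It vanishes elsewhere.

Thus $|h_K|\le1.01$, and its support has area at most $(\mu+\nu)|K|\le1.01\mu|K|$. For $|K|\ge2$, \eqref{eq:iso} gives
\begin{equation}
\frac{|h_K|}{p(K)}\le1,\qquad \int\frac{h_K^2}{p(K)^2}\le1.01^3\cdot\frac67\,\mu\le0.8832\mu .
\end{equation}
Apply Lemma~\ref{lem:conc} with $V=0.884\mu$ and $r=0.98y\sqrt\mu$. Then $\Ex M_z+r\le0.99(\nu+t)$ and $\phi(r)\ge0.98^2y^2/1.775\ge0.54y^2$. Also, $r/\phi(r)\le\sqrt\mu$. Therefore,
\begin{equation}\label{eq:R}
\Pb[R_z>0]\le e^{-0.54y^2},\qquad \Ex R_z\le\sqrt\mu\,e^{-0.54y^2}.
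\end{equation}
By \eqref{eq:key}, $\Lambda(L)\le\Psi(L)+\sqrt\mu\,e^{-0.54y^2}$.

\emph{Step 5: Comparison with $\Psi$.} The Poisson variable in $\Psi(L)$ has its mean at distance $y\sqrt\mu$ from $L$. On the other side of $L$, at least $\sqrt\mu$ integers lie at distance between $\sqrt\mu$ and $3\sqrt\mu$ from $L$. These integers and the mean all belong to $[0.98\mu,1.02\mu]$. By \eqref{eq:stirling},
\begin{equation}
\Psi(L)\ge\tfrac13\sqrt\mu\,e^{-(y+3)^2/1.96}\ge\sqrt\mu\,e^{-0.52y^2}
\end{equation}
when $x_0$ is large. This proves the bound on $\Lambda(L)$.

\emph{Step 6: The straggler.} Let $L>\mu$. Inequality \eqref{eq:key} holds for every cap $L'\ge L$, because its proof uses only the lower bound on $t$. Raising the cap leaves $M_z$ unchanged and cannot increase $R_z$. Suppose that all $R_z$ vanish at $L$. Then \eqref{eq:key} gives $S(L')=N$ for $L'=\max\{L,\max_vP_v\}$. The union bound and \eqref{eq:R} now prove \eqref{eq:Tup}.

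\subsection{Proof of Theorem~\ref{thm:front}}\label{app:front}
Part (a) combines Proposition~\ref{prop:single} and Theorem~\ref{thm:hex}. The lower bound in (b) is Theorem~\ref{thm:converse}. For the upper bound, it suffices to treat $L=\mu$, where the loss is largest.

First suppose that $\nu\le\mu/200$. If $x<x_0$, disjoint equal disks give $\Lambda(\mu)\le\sqrt\mu$, which is enough. If $x\ge x_0$, then $\delta\le\sqrt\mu\le\nu$, so $L=\mu+\delta$ satisfies \eqref{eq:range}. Lemma~\ref{lem:conc}, applied to one indicator function with $V=\mu$ and $r=y\sqrt\mu$, gives $\Psi(\mu+\delta)\le\sqrt\mu\,e^{-0.49x^2}$. By Theorem~\ref{thm:hex} and the Lipschitz property, a large hexagonal design has
\begin{equation}
\Lambda(\mu)\le\delta+2\sqrt\mu\,e^{-0.49x^2}\le C\sqrt\mu\,e^{-cx^{4/3}} .
\end{equation}

Now suppose that $\nu>\mu/200$. Put $k=\max\{1,\lfloor\nu/(2\mu)\rfloor\}$, $\mu'=k\mu$, and $\nu'=\mu'/200$. Take the design just constructed for $(\mu',\nu')$, and let $k$ UAVs share each of its disks. The new mean load is $\mu$, and the overlap per UAV is at most $\mu'+\nu'-\mu\le\nu$. The new loss at the knee is $1/k$ times the old one. Since $\mu'\ge\nu/4$, we have $\nu'/\sqrt{\mu'+\nu'}\ge c\sqrt\nu\ge cx$. The upper bound follows.

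Finally, consider planar designs. The lower bounds already include them. For the upper bounds, fix $\mu$ and $\nu$ and place the $m\times m$ hexagonal array in the plane. This separates the two disks of $O(m)$ lenses, which lowers the overlap and raises the mean load by $O(1/m)$. Contract the arrangement by a factor $1-O(1/m)$ to restore the mean load $\mu$. The contraction is equivalent to deleting each sensor with probability $O(1/m)$. The two operations insert or delete $O(m)$ sensors in expectation, and each such change alters $S(L)$ by at most one. The loss therefore changes by $O(1/m)$, and we let $m\to\infty$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Here $\nu=o(\mu)$ and $x\sim\alpha\sqrt{2\ln U}$, so $x\to\infty$ and $x^{4/3}=o(\ln U)$. Let $T_0=\max_vP_v$, the maximum of $U$ independent $\Poi(\mu-\nu)$ variables. For fixed $s>0$, \eqref{eq:stirling} gives $\Pb[P_v>\mu-\nu+s\sqrt{2\mu\ln U}]=U^{-s^2+o(1)}$. Hence
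\begin{equation}\label{eq:T0}
\frac{T_0-\mu+\nu}{\sqrt{2\mu\ln U}}\to1\quad\text{in probability}.
\end{equation}
Let $L_0=\max\{\mu+\delta,\ \mu-\nu+\sqrt{1.9\mu\ln U}\}$. For large $U$, this cap satisfies \eqref{eq:range}, and it has $y^2\ge1.9\ln U$. By \eqref{eq:Tup}, with probability at least $1-U^{-0.026}$,
\begin{equation}\label{eq:sandwich}
T_0\le T_{\mathrm{hex}}\le\max\{L_0,T_0\}.
\end{equation}

(a) If $\alpha<1$, then \eqref{eq:T0} shows that $T_0>L_0$ with probability tending to one. Thus $\Pb[T_{\mathrm{hex}}=T_0]\to1$, and the first claim follows from \eqref{eq:T0}. Proposition~\ref{prop:single} states that $\Pb[T\le L]\le\Pb[T_0\le L]$ for all $L$, which gives the second claim.

(b) If $\alpha\ge1$, then $L_0=\mu+\delta$. Above $\mu$, consecutive point probabilities of $P_v$ have ratio at most $1-\nu/\mu$. By \eqref{eq:stirling}, the first of them is at most $\mu^{-1/2}e^{-\nu^2/(2\mu)}$. Therefore,
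\begin{equation}
\Pb[T_0>\mu]\le U\,\frac{\sqrt\mu}{\nu}\,e^{-\nu^2/(2\mu)}=\frac{U^{1-\alpha^2}}{\alpha\sqrt{2\ln U}}\to0 .
\end{equation}
By \eqref{eq:sandwich}, $T_{\mathrm{hex}}\le\mu+\delta$ with probability tending to one, which is the upper bound. The lower bound follows from \eqref{eq:Tlow}, whose right side is $U^{-1+o(1)}$.

\begin{thebibliography}{99}
\bibitem{yahya} M. Yahya, S. Maghsudi, and S. Stanczak, ``Federated learning in UAV-enhanced networks: Joint coverage and convergence time optimization,'' arXiv:2308.16889, 2023.
\bibitem{eklundh} B. Eklundh, ``Channel utilization and blocking probability in a cellular mobile telephone system with directed retry,'' \emph{IEEE Trans. Commun.}, vol.~34, no.~4, 1986.
\bibitem{jordan} W. C. Jordan and S. C. Graves, ``Principles on the benefits of manufacturing process flexibility,'' \emph{Management Sci.}, vol.~41, no.~4, 1995.
\bibitem{hajek} B. Hajek, ``Balanced loads in infinite networks,'' \emph{Ann. Appl. Probab.}, vol.~6, no.~1, pp.~48--75, 1996.
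\bibitem{bordenave} C. Bordenave and G. L. Torrisi, ``Load optimization in a planar network,'' arXiv:0902.4304, 2009.
\bibitem{panigrahy} N. K. Panigrahy \emph{et al.}, ``On the analysis of spatially constrained power of two choice policies,'' arXiv:2011.02653, 2020.
\bibitem{edelsbrunner} H. Edelsbrunner, M. Iglesias-Ham, and V. Kurlin, ``Relaxed disk packing,'' arXiv:1505.03402, 2015.
\bibitem{leighton} T. Leighton and P. Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol.~9, pp.~161--187, 1989.
\bibitem{cheng1} X. Cheng, F. Otto, and M. Palmieri, ``Asymptotics of a planar isoperimetric problem with a white-noise volume term,'' arXiv:2609.08726, 2026.
\bibitem{cheng2} X. Cheng, F. Otto, M. Palmieri, and A. Wachtel, ``A geometrically linear approximation of min-max optimal matching,'' arXiv:2609.08680, 2026.
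\bibitem{ameen1} T. Ameen, F. Sentenac, and S. H. Yu, ``A uniformity principle for spatial matching,'' arXiv:2601.13426, 2026.
\bibitem{ameen2} T. Ameen and S. H. Yu, ``Distance flexibility in spatial matching: The value of concentration,'' arXiv:2609.36361, 2026.
\bibitem{ding} J. Ding and M. Wirth, ``Correlation length of the two-dimensional random field Ising model via greedy lattice animal,'' arXiv:2011.08768, version of July 2022.
\bibitem{talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{goldstein} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol.~38, no.~4, 2010.
\bibitem{bousquet} O. Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~334, pp.~495--500, 2002.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
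\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{hochbaum} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32, no.~1, pp.~130--136, 1985.
\bibitem{harborth} H. Harborth, ``L\"osung zu Problem 664A,'' \emph{Elem. Math.}, vol.~29, pp.~14--15, 1974.
\end{thebibliography}
\end{document}
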